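\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[a4paper]{geometry}
\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title{Optimal estimation of the intercept in integrated Galton-Watson processes with heavy-tailed immigration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The existing limit theory for the intercept $\mu$ of an integrated Galton-Watson process requires more than two moments of the immigration. We assume only an immigration moment of order $\beta\in(1,2]$ and an offspring moment of order $\gamma>2$. When $\tau=2\mu/\sigma^2<1$, where $\sigma^2$ is the offspring variance, we find the exact minimax rate for all $(\beta,\gamma,\tau)$ and attain it with a new estimator. If $(1-\tau)\beta+\tau\min(\gamma,2\beta)\ge2$, this estimator keeps the finite-variance rate $n^{(1-\tau)/2}$ and has a standard normal studentized limit, even when the immigration variance is infinite. The state-weighted least squares estimator is polynomially slower under such tails. For $\tau\ge1$, we extend the known logarithmic limit laws to every $\beta>1$.
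\end{abstract}

\section{Introduction}
Consider the Galton-Watson process with immigration:
\begin{equation}\label{gw}
X_0=0,\qquad X_t=\sum_{i=1}^{X_{t-1}}Z_{i,t}+\epsilon_t,\quad t\ge1.
\end{equation}
The counts $Z_{i,t}$ are i.i.d.\ copies of a variable $Z$ with mean $m$ and variance $\sigma^2>0$. The counts $\epsilon_t$ are i.i.d.\ copies of a nonconstant variable $\epsilon$ with mean $\mu$. The two families are independent, and only $X_0,\dots,X_n$ are observed. Throughout, the process is integrated, that is, $m=1$. We put $\tau=2\mu/\sigma^2$.

Ordinary least squares does not estimate $\mu$ consistently in this model. \citet{ww90} introduced the weighted least squares (WLS) estimator:
\begin{equation}\label{wls}
(\hat m_W,\hat\mu_W):=\arg\min_{(a,b)}\sum_{t=1}^n u_t(X_t-aX_{t-1}-b)^2,\qquad u_t=\frac1{1+X_{t-1}},
\end{equation}
and found the limit law of $\hat\mu_W$ for $\tau>1$ [see also \citet{wei91}]. \citet[Theorem 2]{lu26a} replaced $u_t$ by $1/t$, and obtained the limit $N(0,\sigma^2\mu)$ at rate $\sqrt{\ln n}$ for every $\tau$. The sharpest results known to us are those of \citet{lu26b}, who shows that $\hat\mu_W$ converges at rate $n^{(1-\tau)/2}$ if $\tau<1$ and $\ln n$ if $\tau=1$, and identifies the limits. Both papers assume:
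\begin{equation}\label{old}
\E[\epsilon^{2+\delta}]+\E[Z^{2+\delta}]<\infty\quad\text{for some }\delta>0,
\end{equation}
and the second also assumes $\Pb(\epsilon=0)>0$. The INAR(2) extension of \citet{luispany} uses eight immigration moments. Heavy-tailed immigration is studied by \citet{barczy21}, but for the offspring mean of a stationary process.

In this paper we weaken \eqref{old} to:
\begin{equation}\label{mom}
\E[\epsilon^{\beta}]+\E[Z^{\gamma}]<\infty,\qquad 1<\beta\le2<\gamma,
\end{equation}
and ask how well $\mu$ can be estimated. For $\tau\ge1$, we show that $\hat\mu_W$ keeps its limit laws. For $\tau<1$, a new estimator is needed: if the immigration has tail index $\alpha<2$, the rate of $\hat\mu_W$ is at best $n^{(1-\tau)(1-1/\alpha)}$. We prove that the minimax rate is $n^{r^*}$, with no logarithmic factor, where:
\begin{equation}\label{rstar}
r^*=\begin{cases}
(1-\tau)/2,&\text{if }(1-\tau)\beta+\tau\min(\gamma,2\beta)\ge2,\\[2pt]
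1-1/\beta,&\text{otherwise, if }\gamma\ge2\beta,\\[2pt]
\dfrac{(1-\tau)(\beta-1)}{\beta-\tau(\gamma-\beta)},&\text{otherwise, if }\gamma<2\beta.
\end{cases}
\end{equation}
In the first case, infinite variance does not affect the rate, and Gaussian confidence intervals remain available. In the second, the rate is the one we would get by observing $\epsilon_1,\dots,\epsilon_n$ themselves. In the third, it is limited by the confusion between large families and large groups of immigrants. Under \eqref{old}, the three rates we obtain for $\tau<1$, $\tau=1$ and $\tau>1$ agree with those in \citet{lu26b}.

Section 2 constructs the estimator and states the main theorem. Section 3 treats optimality, the comparison with \eqref{wls}, and tuning. Section 4 concludes, and the appendix contains the proofs.

\section{The estimator}
We start from the LINEX loss of \citet{varian} [see also \citet{zellner}] and its derivative:
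$$
\rho_s(y)=\frac{e^{-sy}-1+sy}{s^2},\qquad \psi_s(y)=\frac{1-e^{-sy}}s,\qquad s>0,
$$
with $\rho_0(y)=y^2/2$ and $\psi_0(y)=y$. Define $m(s)=-s^{-1}\ln\E[e^{-sZ}]$ and $\mu(s)=-s^{-1}\ln\E[e^{-s\epsilon}]$, extended by continuity to $m(0)=1$ and $\mu(0)=\mu$. By \eqref{gw}, for every $s\ge0$:
\begin{equation}\label{linex}
\E[\psi_s(W_t(s))\mid X_0,\dots,X_{t-1}]=0,\qquad W_t(s):=X_t-m(s)X_{t-1}-\mu(s).
\end{equation}
A linear regression with loss $\rho_s$ is thus correctly specified, with intercept $\mu(s)$. For $s>0$ it is insensitive to large values of $\epsilon_t$, because $\psi_s\le1/s$.

Choose a number $\kappa\in(0,2)$ and an odd integer $k$ such that:
\begin{equation}\label{tuning}
2-\beta<\kappa\le\gamma-\beta,\qquad(2-\kappa)(k+1)>6.
\end{equation}
Let $J=\lfloor\kappa^{-1}\log_2n\rfloor$. For $j\ge0$, set:
$$
\lambda_j=2^{-j},\qquad K_j=2^{\kappa j},\qquad w_j(x)=e^{-x^2/K_j^2},\qquad v_j(x)=(1,x/K_j)'.
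$$
Note that $n/4\le K_J\le n$. We solve the strictly convex problems:
$$
(\hat m_j(s),\hat\mu_j(s)):=\arg\min_{(a,b)}\sum_{t=1}^nw_j(X_{t-1})\,\rho_s(X_t-aX_{t-1}-b).
$$
The solution exists and is unique unless $X_1=\dots=X_{n-1}=0$. That event has vanishing probability, and on it all estimators are set to zero. With $q_i=(-1)^{i-1}\binom ki$, define:
\begin{equation}\label{est}
\check\mu:=\hat\mu_J(0)+\sum_{j=0}^{J-1}\sum_{i=1}^kq_i\big[\hat\mu_j(i\lambda_j)-\hat\mu_{j+1}(i\lambda_j)\big].
\end{equation}
The first term is a least squares intercept. Each bracket compares two estimators of the same number, and serves as a control variate. The $q_i$ are Richardson extrapolation weights: $\sum_iq_i=1$, and $\sum_iq_ii^p=0$ for $1\le p<k$. The telescoping device is borrowed from multilevel Monte Carlo \citep{giles}, where it has also been combined with extrapolation \citep{lemaire}.

To cover all values of $\tau$, let $S_n=\sum_{t=1}^nu_t$. Our final estimator is:
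$$
\mu^*:=\check\mu\ \text{ if }S_n>\ln^3n,\qquad\mu^*:=\hat\mu_W\ \text{ otherwise.}
$$
For a standard error, put $\hat G_j=\sum_{t=1}^n(w_jv_jv_j')(X_{t-1})$ and
$$
\hat I_{j,t}(s)=(1,0)\,\hat G_j^{-1}(w_jv_j)(X_{t-1})\,\psi_s\big(X_t-\hat m_j(s)X_{t-1}-\hat\mu_j(s)\big).
$$
Let $\hat I_t$ be the right side of \eqref{est} with each $\hat\mu_j(s)$ replaced by $\hat I_{j,t}(s)$, and let $\widehat{\rm se}=(\sum_t\hat I_t^2)^{1/2}$.

For $0<\bar\tau<1$ and $L\ge1$, let $\cP=\cP(\beta,\gamma,\bar\tau,L)$ be the class of integrated models \eqref{gw} with:
$$
\E[\epsilon^\beta]\le L,\qquad\E[Z^\gamma]\le L,\qquad\mu\ge1/L,\qquad\tau\le\bar\tau.
$$
Every model that satisfies \eqref{mom} and $\tau<1$ belongs to such a class. On $\cP$, the positive constants $c,C$ depend only on $(\beta,\gamma,\bar\tau,L,\kappa,k)$, and $Y_n=O_P(1)$ means that $\lim_{M\to\infty}\limsup_n\sup_{\cP}\Pb(|Y_n|>M)=0$. We write $\E_x$ and $\Pb_x$ for the chain started at $x$.

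The analysis rests on a decomposition of the innovation by scale. Put $\Phi_{-1}=0$ and, for $j\ge0$:
$$
\Phi_j(x,y)=\sum_{i=1}^kq_i\,\psi_{i\lambda_j}\big(y-m(i\lambda_j)x-\mu(i\lambda_j)\big),\qquad\zeta_j=\Phi_j-\Phi_{j-1},\qquad\nu_j=n^{1-\tau}K_j^\tau.
$$
Then $\sum_{j\ge0}\zeta_j(x,y)=y-x-\mu$. By \eqref{linex}, each $\zeta_j(X_{t-1},X_t)$ is a martingale difference sequence.

\begin{thm}\label{t1}
For every model in $\cP$, the chain has a recurrent state $x_*\le C$. Let $\pi$ be the invariant measure on its class with $\pi(\{x_*\})=1$. Let $R_n=\#\{1\le t\le n:X_t=x_*\}$ and $G_j=\pi(w_jv_jv_j')$. Under \eqref{tuning}:
\begin{itemize}
\item[$a)$] For all $K\ge1$ and $j\ge0$,
$$\sum_{t<n}\E[e^{-X_t/K}]\le Cn^{1-\tau}K^\tau,\qquad\pi(e^{-\cdot/K})\le CK^\tau,\qquad|G_j^{-1}|\le CK_j^{-\tau}.$$
\item[$b)$] The variables $R_n/n^{1-\tau}$, $n^{1-\tau}/R_n$ and $\max_{j\le J}\nu_j|\hat G_j^{-1}|$ are $O_P(1)$, and
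$$\max_{j\le J}\ \nu_j\,(n/K_j)^{(1-\tau)/4}\,\big|\hat G_j^{-1}-(R_nG_j)^{-1}\big|=O_P(1).$$
\item[$c)$] There are numbers $0\le\omega_j\le C$, with $\sum_j\omega_j\le C$ if $\beta<2$, such that
$$\E_x|\zeta_j(x,X_1)|^p\le C\omega_j\lambda_j^{\beta-p}e^{Cx/K_j},\qquad p=1,2,\quad j,x\ge0.$$
\item[$d)$] Fix the model. Let $\Psi$ satisfy $\E_x[\Psi(x,X_1)]=0$ for all $x$, and $V:=\sum_x\pi(\{x\})\E_x[\Psi(x,X_1)^2]<\infty$. Then
$$\Big(\frac{R_n}{n^{1-\tau}},\ \frac{\sum_{t=1}^n\Psi(X_{t-1},X_t)}{\sqrt{R_n}},\ \frac{\sum_{t=1}^n\Psi(X_{t-1},X_t)^2}{R_n}\Big)\Rightarrow(\mathcal R,\sqrt V\mathcal N,V).$$
Here $\mathcal R$ is a positive multiple of a Mittag-Leffler variable of order $1-\tau$, and $\mathcal N$ is an independent standard normal variable.
\end{itemize}
\end{thm}

Informally, $\zeta_j$ is the part of the innovation at scale $2^j$. Part $c)$ says that the offspring noise does not hide it as long as the state is of order $K_j$ or less. By $a)$ and $b)$, it can therefore be averaged over about $\nu_j$ observations, whereas \eqref{wls} effectively uses $n^{1-\tau}$ observations at every scale. The resulting variance is of order $n^{\tau-1}\omega_j2^{j(2-\beta-\kappa\tau)}$, and this can be summable in $j$ even if $\epsilon$ has infinite variance.

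For the main theorem, define for $\tau<1$:
$$
r(\tau,\beta,\kappa)=(1-\tau)\min\Big\{\frac12,\ \frac{\beta-1}{\beta-\tau\min(\kappa,\beta)}\Big\}.
$$
Let $B$ be a standard Brownian motion. Let $Y$ solve $\mathrm dY_s=\mu\,\mathrm ds+\sigma\sqrt{Y_s}\,\mathrm dB_s$ with $Y_0=0$.

\begin{thm}\label{t2}
Assume \eqref{mom} and \eqref{tuning}. Then $n(\hat m_W-1)\Rightarrow(Y_1-\mu)/\int_0^1Y_s\,\mathrm ds$ for every $\tau$, and:
\begin{itemize}
\item[$a)$] If $\tau<1$, then $\mu^*-\mu=O_P(n^{-r(\tau,\beta,\kappa)})$, uniformly over $\cP$.
\item[$b)$] If $\tau<1$ and $\beta+\tau\min(\kappa,\beta)\ge2$, there is a constant $V\in(0,\infty)$ such that
$$n^{(1-\tau)/2}(\mu^*-\mu)\Rightarrow\sqrt{V/\mathcal R}\;\mathcal N,\qquad\frac{\mu^*-\mu}{\widehat{\rm se}}\Rightarrow N(0,1).$$
\item[$c)$] If $\tau=1$, then $(\ln n)(\mu^*-\mu)\Rightarrow\sigma^2B_H/H$, where $H=\inf\{s:B_s-\min_{u\le s}B_u=1\}$.
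\item[$d)$] If $\tau>1$, then $\sqrt{\ln n}\,(\mu^*-\mu)\Rightarrow N\big(0,\sigma^2(\mu-\sigma^2/2)\big)$.
\end{itemize}
\end{thm}

Thus, under weaker assumptions, $\mu^*$ improves on the $1/t$-weighted estimator of \citet{lu26a} for every $\tau$: in rate if $\tau\le1$, and in variance if $\tau>1$. The limits in $c)$ and $d)$ were found under \eqref{old} by \citet{lu26b} and \citet{ww90}, respectively, and only the moment condition is new there. The same is true of the limit of $\hat m_W$, which is due to \citet{ww90}. Parts $a)$ and $b)$, together with the lower bound below, are our main contribution.

\section{Discussions}
\subsection{Optimality of the rate}
The exponent $r^*$ in \eqref{rstar} equals $r(\tau,\beta,\gamma-\beta)$ and is nonincreasing in $\tau$. Theorem \ref{t2} attains it with $\kappa=\min(\gamma-\beta,\beta)$ if $\beta<2$, and with any $\kappa$ satisfying \eqref{tuning} if $\beta=2$. No estimator does better, even one that uses the knowledge that $m=1$.

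\begin{thm}\label{t3}
Let $1<\beta\le2<\gamma$ and $0<\bar\tau<1$, and let $L$ be large enough. There is $c>0$ such that:
$$
\liminf_{n\to\infty}\ \inf_{\hat\mu}\ \sup_{\cP}\ \Pb\big(|\hat\mu-\mu|\ge c\,n^{-r(\bar\tau,\beta,\gamma-\beta)}\big)>0,
$$
where the infimum is over all functions of $X_0,\dots,X_n$. If $\gamma\ge2\beta$, this remains true when the offspring law is known to be Poisson.
\end{thm}

\subsection{Comparison with the WLS estimator}
The estimator \eqref{wls} falls short of the optimal rate even for a fixed model.

\begin{thm}\label{t4}
Suppose that $\tau<1$, that $\E[Z^\gamma]<\infty$ for some $\gamma>2$, and that $\Pb(\epsilon>y)\asymp y^{-\alpha}$ as $y\to\infty$, with $1<\alpha<2$. Then no subsequence of $n^{(1-\tau)(1-1/\alpha)}(\hat\mu_W-\mu)$ converges to zero in probability.
\end{thm}

In this setting \eqref{mom} holds for all $\beta\in(1,\alpha)$. So, with a suitable $\kappa$, the estimator $\mu^*$ attains any exponent below $r(\tau,\alpha,\gamma-\alpha)$, and this number is strictly larger than $(1-\tau)(1-1/\alpha)$. For example, take Poisson offspring, $\tau=0.8$ and $\alpha=1.2$. The rate of $\hat\mu_W$ is at best $n^{1/30}$. The estimator $\mu^*$ has rate $n^{1/10}$, and $\mu^*\pm1.96\,\widehat{\rm se}$ is an asymptotic $95\%$ confidence interval.

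\subsection{Choice of the tuning parameters}
Condition \eqref{tuning} involves $\beta$, which is rarely known. If the offspring law has four moments, as the Poisson and geometric laws do, neither $\beta$ nor $\tau$ is needed. Put:
$$
\hat\tau=1-\frac{\ln S_n}{\ln n},\qquad\hat l=\Big\lfloor\frac1{\hat\tau}+\frac1{\sqrt{\ln n}}\Big\rfloor+1.
$$

\begin{thm}\label{t5}
Let $\gamma=4$, and compute $\mu^*$ with $\kappa=2-1/\hat l$ and $k=6\hat l+1$. For every $\beta\in(1,2]$, uniformly over $\cP$,
$$\mu^*-\mu=O_P\big(n^{-\min\{(1-\tau)/2,\ 1-1/\beta\}}\big).$$
Under \eqref{mom}, the limits in Theorem \ref{t2}$b)$ hold whenever $\tau<1$ and $\beta\ge2/(1+\tau)$. Parts $c)$ and $d)$ are unchanged.
\end{thm}

By Theorem \ref{t3}, this single estimator is minimax rate-optimal for all $\beta$ and $\bar\tau$ at once.

\section{Conclusion}
We have determined the minimax rate for the intercept of an integrated Galton-Watson process with $\tau<1$, for all moment orders $1<\beta\le2<\gamma$. We have also shown that Gaussian inference at the finite-variance rate extends to a range of immigration laws with infinite variance. These results are asymptotic. The weights $q_i$ can be large, and we make no claim about small samples or about the optimality of the constant $V$. Adaptation to an unknown $\gamma<4$, and offspring laws with no moment of order above two, are not treated here.

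\appendix

\section{Proof of Theorem \ref{t1}}
Put $\eta=\frac12\min(\beta-1,\gamma/2-1,1/2)$. On $\cP$ we have $2/L\le\sigma^2\le L$ and $2/L^2\le\tau\le\bar\tau$. We begin with two preliminary steps. They are also needed for $\tau\ge1$, and in that case the constants may depend on the model.

\paragraph{Generating functions (any $\tau$).} Estimates of this kind are classical \citep{pakes,ww89}. We derive them because we need uniformity under \eqref{mom}. Let $f$ and $g$ be the generating functions of $Z$ and $\epsilon$, and put $f_0=0$, $f_{i+1}=f(f_i)$. By H\"older's inequality, $f_1=\frac12\E|Z-1|\ge c$ and $1-f_1\ge1/\E[Z^2]\ge c$. The function
$$
h(y)=\frac{f(y)-y}{(1-y)^2}=\int_0^1(1-u)f''(1-u+uy)\,\mathrm du
$$
is nondecreasing on $[0,1)$, with $h(0)=f_1$. Since $f''(1)-f''(y)\le\E[Z^{2+\eta}](1-y)^\eta$, we have $h(y)=\sigma^2/2+O((1-y)^\eta)$. Moreover:
$$
\frac1{1-f(y)}-\frac1{1-y}=\frac{h(y)}{1-(1-y)h(y)},
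$$
and the last denominator lies in $[1-f_1,1]$. Summing along $y=f_0,f_1,\dots$ gives first $1/(1-f_i)\ge ci$, and then $1/(1-f_i)=\sigma^2i/2+O(i^{1-\eta})$. For $y\ge f_1$ we have $g(y)\ge y^\mu\ge c$ and $-\ln g(y)=\mu(1-y)+O((1-y)^\beta)$. Hence, for $i\ge1$ and some $c_0\in[c,C]$:
\begin{equation}\label{A1}
1-f_i=\frac2{\sigma^2i}+O(i^{-1-\eta}),\qquad p_i:=\prod_{l=1}^{i-1}g(f_l)=c_0\,i^{-\tau}e^{O(i^{-\eta})}.
\end{equation}
The functions $\phi_i(x)=p_if_i^x$ satisfy $\E_x[\phi_i(X_t)]=\phi_{i+t}(x)$. For $K\ge1$, take $i=\lceil CK\rceil$ such that $f_i\ge e^{-1/K}$. Then:
\begin{equation}\label{A2}
\sup_x\E_x[e^{-X_t/K}]\le p_{i+t}/p_i\le C(1+t/K)^{-\tau}.
\end{equation}
The identity $(1+x/K)^{-p}=\Gamma(p)^{-1}\int_0^\infty u^{p-1}e^{-u-ux/K}\mathrm du$ now gives, for $1\le p\le2$:
$$
\sup_x\E_x[(1+X_t/K)^{-p}]\le C\int_0^\infty u^{p-1}e^{-u}\big(1+t\min(u/K,1)\big)^{-\tau}\mathrm du.
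$$
Summing over $t<n$, we get:
\begin{align}
&\sup_x\sum_{t<n}\E_x[(1+X_t/K)^{-1}]\le Cn^{1-\tau}K^\tau&&\text{if }\tau<1,\label{A3}\\
&\E[S_n]\le C\ln^2n,\qquad\sum_{t\le n}\E[u_t^{1+\eta}]\le C\ln n&&\text{if }\tau=1,\label{A4}\\
&\E[S_n]\le C\ln n,\qquad\ \sum_{t\le n}\E[u_t^{1+\eta}]\le C&&\text{if }\tau>1.\label{A5}
\end{align}

\paragraph{Regeneration ($\tau\le1$).} By Markov's inequality, there is $x_*\le2\mu$ with $\Pb(\epsilon=x_*)\ge1/(4\mu+2)$. Thus $\Pb_x(X_1=x_*)\ge c\,\phi_1(x)$. Since $\sum_t\phi_{t+1}(x_*)=\infty$, the state $x_*$ is recurrent.

Let $T=\min\{t\ge1:X_t=x_*\}$. The law of $(X_t)_{t\ge1}$ under $\Pb_0$ is its law under $\Pb_{x_*}$ given that the initial individuals have no offspring. That event has probability $f_1^{x_*}\ge c$, so $\Pb_0(T>t)\le C\,\Pb_{x_*}(T>t)$. In particular, $x_*$ is reached almost surely.

The invariant measure is $\pi(F)=\E_{x_*}\sum_{t<T}F(X_t)$. For all $x$:
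\begin{equation}\label{A6}
\E_x\sum_{t<T}\phi_1(X_t)\le C\sum_{t\ge0}\Pb_x(T=t+1)\le C.
\end{equation}
By invariance, $\pi(\phi_i)=\pi(\phi_1)\in[c,C]$ for all $i$. Comparing $e^{-u/K}$ with consecutive values $f_i$ and using \eqref{A1}, we find $c_\pi\in[c,C]$ such that:
\begin{equation}\label{A7}
\pi(e^{-\cdot/K})\le CK^\tau\quad(K\ge1),\qquad K^{-\tau}\pi(e^{-u\,\cdot/K})\to c_\pi u^{-\tau}\quad(K\to\infty).
\end{equation}
The limit holds for each $u>0$, uniformly over $\cP$.

\paragraph{For $a)$.} The first two bounds follow from \eqref{A2} and \eqref{A7}. For the third, we use the fact that pointwise convergence of Laplace transforms implies vague convergence of measures on $[0,\infty)$ \citep[XIII.1, Theorem 2a]{feller}. Take any sequence of models in $\cP$ along which $\tau$ and $c_\pi$ converge, and let $K\to\infty$. By \eqref{A7}, the image of $K^{-\tau}\pi$ under $x\mapsto x/K$ tends to $c_\pi z^{\tau-1}\mathrm dz/\Gamma(\tau)$. By compactness, there is $K_*\le C$ such that $\pi([0,K])$ and $\pi([2K,3K])$ both exceed $cK^\tau$ for all $K\ge K_*$.

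Take $K=\max(K_j,K_*)$. On both intervals, $w_j\ge c$. For any unit vector $e$, the affine function $e'v_j$ has modulus at least $c$ throughout one of the two intervals. Thus $e'G_je\ge cK_j^\tau$.

\paragraph{For $b)$.} Splitting the path at the returns to $x_*$ gives:
$$
1-\E_{x_*}[e^{-uT}]=\frac{\E_{x_*}\sum_{t<T}e^{-ut}\phi_1(X_t)}{\sum_{t\ge0}e^{-ut}\phi_{t+1}(x_*)}.
$$
By \eqref{A1} and \eqref{A6}, this lies between $cu^{1-\tau}$ and $Cu^{1-\tau}$ for $0<u\le1$. For a fixed model it is equivalent to $c_Tu^{1-\tau}$ as $u\to0$, with $c_T>0$. Therefore, for integers $l\ge1$:
$$
\Pb(R_n>l)\le e\,(\E_{x_*}[e^{-T/n}])^l\le e^{1-cln^{\tau-1}},\qquad\Pb(R_n<l)\le Cl\,\E_{x_*}[\min(1,T/n)]\le Cln^{\tau-1}.
$$
This proves the claims about $R_n$.

Next, let $\varphi=\phi_1+\dots+\phi_{i-1}$. Then $0\le\varphi\le Ci^{1-\tau}$ and $\E_x[\varphi(X_1)]-\varphi(x)=\phi_i(x)-\phi_1(x)$. Optional stopping and \eqref{A6} give $\E_x\sum_{t<T}\phi_i(X_t)\le Ci^{1-\tau}$. Dividing by $p_i$, with $i=\lceil CK\rceil$, we get:
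$$
\sup_x\E_x\sum_{t<T}e^{-X_t/K}\le CK.
$$
Let $F$ be an entry of $w_jv_jv_j'$, so that $0\le F(x)\le Ce^{-x/K_j}$. Let $\chi_0=\sum_{t<T}F(X_t)$, and let $\chi_1,\chi_2,\dots$ be the sums of $F(X_t)$ over the subsequent cycles. The latter are i.i.d.\ with mean $\pi(F)$. The last display and the Markov property give:
$$
\E[\chi_0]\le CK_j,\qquad\E[\chi_1^2]\le2\pi(F)\sup_x\E_x\sum_{t<T}F(X_t)\le CK_j^{1+\tau}.
$$
Since $\sum_{l=1}^{R_n-1}\chi_l\le\sum_{t<n}F(X_t)\le\sum_{l=0}^{R_n}\chi_l$, Doob's inequality yields, for $M\ge1$ and $j\le J$:
$$
\E\big[|\hat G_j-R_nG_j|\,;\,R_n\le Mn^{1-\tau}\big]\le CK_j+C\big(Mn^{1-\tau}K_j^{1+\tau}\big)^{1/2}\le C\sqrt M\,\nu_j(K_j/n)^{(1-\tau)/2}.
$$
As $\sum_{j\le J}(K_j/n)^{(1-\tau)/4}\le C$, it follows that:
$$
D_n:=\max_{j\le J}\nu_j^{-1}(n/K_j)^{(1-\tau)/4}|\hat G_j-R_nG_j|=O_P(1).
$$
Work on the event $\{D_n\le M,\ R_n\ge n^{1-\tau}/M\}$. By $a)$, there is an integer $l=l(M)$ such that the smallest eigenvalue of $\hat G_j$ is at least $c\nu_j/M$ for all $j\le J-l$. For $J-l<j\le J$, the inequality $w_j\ge w_{J-l}$ gives $\hat G_j\succeq A\hat G_{J-l}A$, where $A=\mathrm{diag}(1,K_{J-l}/K_j)$. Thus $\max_{j\le J}\nu_j|\hat G_j^{-1}|=O_P(1)$. The last claim follows from:
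$$\hat G_j^{-1}-(R_nG_j)^{-1}=\hat G_j^{-1}(R_nG_j-\hat G_j)(R_nG_j)^{-1}.$$

\paragraph{For $c)$.} Write $\lambda=\lambda_j$, $z=x/K_j$, $U=\lambda(X_1-x-\mu)$ and $a=(x\lambda^2)^{1/3}$. Then $a^3=z\lambda^{2-\kappa}\le z$. Put:
$$
\delta_\epsilon=\E\min\{\lambda\epsilon,(\lambda\epsilon)^2\},\qquad\delta_Z=\E\min\{(\lambda Z)^2,(\lambda Z)^4\},\qquad\delta=\delta_\epsilon+x\delta_Z\le C(1+z).
$$
Below, $u$ ranges over $[0,6k]$, and powers of $1+z$ are absorbed into $e^{Cz}$.

We first expand $\Lambda(u):=\ln\E_x[e^{-uU}]\ge0$. For the immigration,
$$0\le\ln\E[e^{-u\lambda(\epsilon-\mu)}]\le\E[e^{-u\lambda\epsilon}-1+u\lambda\epsilon]\le C\delta_\epsilon.$$
For the offspring, let $m_3=\E[Z^3;\lambda Z\le1]$. Taylor's formula gives:
$$
\E[e^{-u\lambda Z}]=1-u\lambda+\tfrac12u^2\lambda^2\E[Z^2]-\tfrac16u^3\lambda^3m_3+O(\delta_Z).
$$
We have $\lambda m_3\le\E[Z^2]$. Since $Z$ is integer-valued with mean one, we also have $\lambda^4(1+m_3)\le2\delta_Z$. Multiplying by $e^{u\lambda}$, we get $\E[e^{-u\lambda(Z-1)}]=1+\lambda^2(A_2u^2+A_3u^3)+O(\delta_Z)$, where $A_2,A_3$ do not depend on $u$ and are bounded by $C$ in modulus. Taking the logarithm adds an error $O(\lambda^4)=O(\delta_Z)$. Therefore:
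\begin{equation}\label{A8}
\Lambda(u)=\Pi(u)+O(\delta),\qquad\Pi(u):=a^3(A_2u^2+A_3u^3).
\end{equation}

Let $\xi(u)=e^{-uU-\Lambda(u)}=e^{-u\lambda W_1(u\lambda)}$, which has mean one. Since $\delta_Z\le C\lambda^2$ and $\delta_\epsilon\le C\lambda^\beta\le C\lambda^{2-\kappa}$, we have for $u\le2k$:
\begin{equation}\label{A9}
\mathrm{Var}_x\,\xi(u)\le e^{\Lambda(2u)}-1\le C\lambda_j^2K_je^{Cz}.
\end{equation}
This proves $c)$ for $j=0$, with $\omega_0=1$. For $j\ge1$, we have:
$$
\lambda\zeta_j(x,X_1)=\mathcal D(1-\xi),\qquad\text{where }\ \mathcal DF:=\sum_{i=1}^kq_i\Big[\frac{F(i)}i-\frac{F(2i)}{2i}\Big].
$$
For $F(u)=u^l$ with $1\le l\le k$, we get $\mathcal DF=(1-2^{l-1})\sum_iq_ii^{l-1}=0$. Hence $|\mathcal DF|\le C\sup_{[0,2k]}|F^{(k+1)}|$ whenever $F(0)=0$.

Let $\tilde\xi(u)=e^{-uU-\Pi(u)}$. By \eqref{A8}, $|\xi-\tilde\xi|\le C\delta e^{Cz}\xi$. So $\E_x|\mathcal D(\xi-\tilde\xi)|^p\le C\delta e^{Cz}$ for $p=1,2$.

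For $l=1,2,3$, the $l$-th derivative of the cubic $uU+\Pi(u)$ is at most $C(1+z)(|U|+a)^l$ in modulus. If $|U|\le1$, the chain rule thus gives $|\tilde\xi^{(k+1)}|\le C(|U|+a)^{k+1}e^{Cz}$. If $|U|>1$, we use instead the direct bound $|\mathcal D(1-\tilde\xi)|\le Ce^{Cz}(1+e^{-2kU})$. Since $k+1$ is even, in both cases and for $p=1,2$:
$$
|\mathcal D(1-\tilde\xi)|^p\le Ce^{Cz}\big[a^{k+1}+(1+e^{-4kU})(1-e^{-U})^{k+1}\big].
$$
For $u_0\in\{0,4k\}$, we have:
$$
\E_x\big[e^{-u_0U}(1-e^{-U})^{k+1}\big]=\sum_{i=0}^{k+1}(-1)^i\binom{k+1}ie^{\Lambda(u_0+i)}.
$$
Replacing $\Lambda$ by $\Pi$ changes this sum by at most $C\delta e^{Cz}$. The result is a finite difference of order $k+1$ of $e^\Pi$, so it is bounded by $\sup|(e^\Pi)^{(k+1)}|\le Ca^{k+1}e^{Cz}$.

Altogether, $\E_x|\lambda\zeta_j(x,X_1)|^p\le Ce^{Cz}(\delta+a^{k+1})$. This gives the inequality in $c)$, with:
$$
\omega_j=\lambda^{-\beta}\delta_\epsilon+\lambda^{-\beta-\kappa}\delta_Z+\lambda^{(2-\kappa)(k+1)/3-\beta}.
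$$
The third term is summable in $j$ by \eqref{tuning}. For the others, note that
$$\sum_j\lambda_j^{-b}\min\{(\lambda_jy)^{b_1},(\lambda_jy)^{b_2}\}\le Cy^b\qquad\text{if }b_1<b<b_2.$$
As $2<\beta+\kappa<4$ and $\beta+\kappa\le\gamma$, the second terms sum to at most $C\E[Z^{\beta+\kappa}]\le C$. Each first term is at most $\E[\epsilon^\beta]$, and their sum is at most $C\E[\epsilon^\beta]$ if $\beta<2$.

\paragraph{For $d)$.} This is the standard regeneration argument \citep{hl}, also used by \citet{lu26b}. Under $\Pb_{x_*}$, the stopped martingale $\sum_{t\le l\wedge T}\Psi(X_{t-1},X_t)$ is bounded in $L^2$. Its limit $\chi$ has mean zero and variance $V$, and its maximum modulus is square integrable. The initial and final incomplete cycles therefore contribute $o(\sqrt{R_n})$ to $\sum_t\Psi$, almost surely. The third coordinate converges by the law of large numbers for cycles.

Fix $u>0$ and put $\vartheta_l=1-\exp(-uT/l^{1/(1-\tau)})$. Then $\E[\vartheta_l^2]\le\E[\vartheta_l]\sim c_Tu^{1-\tau}/l$. For every $M$,
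$$\E[|\chi|\vartheta_l]\le M\E[\vartheta_l]+\big(\E[\chi^2;|\chi|>M]\,\E[\vartheta_l]\big)^{1/2},$$
so $\E[|\chi|\vartheta_l]=o(l^{-1/2})$. It follows that, for real $y$:
$$
\E\big[e^{\mathrm iy\chi/\sqrt l}(1-\vartheta_l)\big]=1-\big(y^2V/2+c_Tu^{1-\tau}+o(1)\big)/l.
$$
For rescaled random walks, convergence at time one implies functional convergence to the corresponding L\'evy process \citep[Theorem 16.14]{kallenberg}. So the partial sums of the i.i.d.\ pairs $(\chi,T)$ converge to a Brownian motion with variance $V$ and an independent $(1-\tau)$-stable subordinator. The subordinator is strictly increasing, so its passage time $\mathcal R$ above level one is almost surely a continuous functional. This time is a multiple of a Mittag-Leffler variable. Evaluating the first component at this time proves $d)$. \qed

\section{Proof of Theorem \ref{t2}}
If $\tau<1$, then $S_n\ge(R_n-1)/(1+x_*)$, so $\Pb(\mu^*=\check\mu)\to1$ uniformly over $\cP$. If $\tau\ge1$, then $\Pb(\mu^*=\hat\mu_W)\to1$ by \eqref{A4} and \eqref{A5}. We first study $\check\mu$. We repeatedly combine Theorem \ref{t1}$a)$ with the bound $w_j(x)e^{Cx/K_j}\le C'e^{-x/K_j}$.

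\paragraph{Linearization.} Apart from $\hat\mu_J(0)$, formula \eqref{est} uses $O(\ln n)$ pairs $(j,s)$, all with $j\le J$ and $s\in\{\lambda_j,2\lambda_j,\dots,2k\lambda_j\}$. For such a pair, abbreviate $w_t=w_j(X_{t-1})$, $v_t=v_j(X_{t-1})$ and $\xi_t=e^{-sW_t(s)}$. The vector
$$\hat\theta=\big(\hat\mu_j(s)-\mu(s),\ K_j(\hat m_j(s)-m(s))\big)'$$
is the zero of $\Xi(\theta)=\sum_tw_tv_t\psi_s(W_t(s)-\theta'v_t)$, which is minus the gradient of a strictly convex function. We have the identity:
\begin{equation}\label{B1}
\psi_s(W_t(s)-y)=\psi_s(W_t(s))-\xi_t(e^{sy}-1)/s.
\end{equation}
Put $\Omega=\sum_tw_tv_tv_t'(\xi_t-1)$ and $D=\sum_tw_t|v_t|^4e^{2|v_t|}(1+\xi_t^2)$. For $s|\theta|\le1$, identity \eqref{B1} gives:
\begin{equation}\label{B2}
|\Xi(\theta)-\Xi(0)+\hat G_j\theta|\le|\Omega||\theta|+s|\theta|^2D.
\end{equation}
Let $d_j=(K_j/\nu_j)^{1/2}$. Both $\Xi(0)$ and $\Omega$ are sums of martingale differences. By \eqref{A9}:
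$$\E|\Xi(0)|^2\le C\nu_j^2d_j^2,\qquad\E|\Omega|^2\le C\lambda_j^2\nu_j^2d_j^2,\qquad\E[D]\le C\nu_j.$$
Hence, with probability $1-O(1/\ln n)$, the following hold for all pairs at once:
$$
|\Xi(0)|\le\nu_jd_j\ln^2n,\qquad|\Omega|\le\lambda_j\nu_jd_j\ln^2n,\qquad D\le\nu_j\ln^2n.
$$
Note that $\lambda_j\le K_j^{-1/2}$, so $\lambda_jd_j\le n^{-(1-\tau)/2}$. By \eqref{B2} and Theorem \ref{t1}$b)$, with probability tending to one and for all pairs, $\theta'\Xi(\theta)<0$ on the circle $|\theta|=d_j\ln^3n$. By convexity, $\hat\theta$ lies inside this circle. Applying \eqref{B2} at $\hat\theta$, we get, uniformly in the pairs:
$$
\hat\theta=\hat G_j^{-1}\Xi(0)+O_P(\lambda_jd_j^2\ln^8n),\qquad\lambda_jd_j^2\le K_j^{1/2}/\nu_j\le\max(n^{-1/2},n^{\tau-1}).
$$
By \eqref{B1}, replacing the fitted residual by $W_t(s)$ changes the vector $(\hat I_{j,t}(s))_{t\le n}$, in Euclidean norm, by at most
$$|\hat G_j^{-1}||\hat\theta|D^{1/2}=O_P(K_j^{1/2}\nu_j^{-1}\ln^4n).$$

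For the pair $(J,0)$, the equality $\hat\theta=\hat G_J^{-1}\Xi(0)$ is exact. Bounding the offspring part of $\Xi(0)$ in $L^2$ and its immigration part in $L^1$ gives $\E|\Xi(0)|\le Cn$. So $\hat\theta=O_P(1)$, and replacing the residual costs $O_P(n^{-1/2})$.

The sum of all these errors is $o_P(n^{-(1-\tau)/2})$, since $\tau$ stays in a compact subset of $(0,1)$. The centering constants $\mu(i\lambda_j)$ cancel in \eqref{est}. Summation by parts, together with $\sum_j\zeta_j(x,y)=y-x-\mu$, now gives:
\begin{equation}\label{B3}
\check\mu-\mu=\sum_{t=1}^nI_t+o_P(n^{-(1-\tau)/2}),\qquad\widehat{\rm se}=\Big(\sum_{t=1}^nI_t^2\Big)^{1/2}+o_P(n^{-(1-\tau)/2}),
\end{equation}
where
$$
I_t=\sum_{j\ge0}(1,0)\,\hat G_{j\wedge J}^{-1}M_{j,t},\qquad M_{j,t}=(w_{j\wedge J}v_{j\wedge J})(X_{t-1})\,\zeta_j(X_{t-1},X_t).
$$

\paragraph{For $a)$.} For a sequence $y=(y_t)_{t\le n}$, define the norm $\|y\|=|\sum_ty_t|+(\sum_t|y_t|^2)^{1/2}$. For martingale differences, $\E\|y\|$ is bounded both by $2\sum_t\E|y_t|$ and by $2(\sum_t\E|y_t|^2)^{1/2}$. Theorem \ref{t1}$c)$ thus gives:
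\begin{equation}\label{B4}
\nu_{j\wedge J}^{-1}\,\E\|M_j\|\le C\min\Big\{\omega_j\lambda_j^{\beta-1},\ \big(\omega_j\lambda_j^{\beta-2}/\nu_{j\wedge J}\big)^{1/2}\Big\}.
\end{equation}
Write $r=r(\tau,\beta,\kappa)$ and $\kappa'=\min(\kappa,\beta)$. Define:
$$
j_n=\Big\lfloor\frac{(1-\tau)\log_2n}{\beta-\tau\kappa'}\Big\rfloor,\qquad N=\min(j_n,J),\qquad b_n=\lambda_{j_n}^{\beta-1},\qquad a_j^2=\omega_j2^{j(2-\beta-\kappa\tau)}.
$$
Then $n^{-r}\asymp\max(n^{-(1-\tau)/2},b_n)$. Using $\sum_j\omega_j\le C$ if $\beta<2$, and a geometric sum if $\beta=2$, we get:
\begin{equation}\label{B5}
\sum_{j\le N}a_j^2\le C\max\big(1,2^{j_n(2-\beta-\kappa'\tau)}\big)\le C\max(1,n^{1-\tau}b_n^2)\le Cn^{1-\tau-2r}.
\end{equation}

Consider first the levels $j>N$. For $j>j_n$ we use the first bound in \eqref{B4}. Levels $J<j\le j_n$ exist only if $\beta<\kappa<2$, and then $2^{\beta j_n}\asymp n\asymp\nu_J$. For these we use the second bound, noting that $(\lambda_{j_n}^{\beta-2}/n)^{1/2}\asymp b_n$. Both sums are geometric. By Theorem \ref{t1}$b)$, the contribution of the levels $j>N$ to $I$ has norm:
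\begin{equation}\label{B6}
O_P\Big(b_n\sup_{j>N}\omega_j^{1/2}\Big).
\end{equation}

For $j\le N$, replace $\hat G_j^{-1}$ by $(R_nG_j)^{-1}$. By Theorem \ref{t1}$b)$ and the second bound in \eqref{B4}, the error has norm:
\begin{equation}\label{B7}
O_P\Big(n^{-(1-\tau)/2}\sum_{j\le N}(K_j/n)^{(1-\tau)/4}a_j\Big).
\end{equation}
What remains of $I_t$ is $R_n^{-1}\Psi_{[0,N]}(X_{t-1},X_t)$. Here, for a set $A$ of levels,
$$
\Psi_A(x,y)=\sum_{j\in A}h_j(x)\zeta_j(x,y),\qquad h_j=(1,0)\,G_j^{-1}w_jv_j.
$$
By Theorem \ref{t1}$a)$ and $c)$, the $L^2(\Pb_x)$ norm of $h_j(x)\zeta_j(x,X_1)$ is at most $Ca_jK_j^{-\tau/2}e^{-x/K_j}$. Consequently:
\begin{equation}\label{B8}
\frac1{n^{1-\tau}}\sum_{t=1}^n\E[\Psi_A(X_{t-1},X_t)^2]\le C\sum_{i,j\in A}a_ia_j\frac{\min(K_i,K_j)^\tau}{(K_iK_j)^{\tau/2}}\le C\sum_{j\in A}a_j^2,
\end{equation}
because the fraction equals $2^{-\kappa\tau|i-j|/2}$. The same bound holds for $\sum_x\pi(\{x\})\E_x[\Psi_A(x,X_1)^2]$.

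By \eqref{B5}, the terms \eqref{B6}, \eqref{B7} and $R_n^{-1}\|\Psi_{[0,N]}\|$ are all $O_P(n^{-r})$. With \eqref{B3}, this proves $a)$.

\paragraph{For $b)$.} The model is now fixed, and $\beta+\kappa'\tau\ge2$. Then $\sum_ja_j^2<\infty$ and $N\to\infty$. If $\beta<2$, then $b_n=O(n^{-(1-\tau)/2})$ and $\omega_j\to0$. If $\beta=2$, then $b_n=o(n^{-(1-\tau)/2})$. In both cases \eqref{B6} is $o_P(n^{-(1-\tau)/2})$. So is \eqref{B7}, since $a_j\to0$.

The series $\Psi=\sum_{j\ge0}h_j\zeta_j$ converges in each $L^2(\Pb_x)$. It satisfies the conditions of Theorem \ref{t1}$d)$, with $V\le C\sum_ja_j^2$. Applying \eqref{B8} to the levels above $N$, we conclude that:
$$\|I-R_n^{-1}\Psi\|=o_P(n^{-(1-\tau)/2}).$$
Both limits follow from \eqref{B3} and Theorem \ref{t1}$d)$, once we show that $V>0$.

Suppose that $V=0$, and let $y$ be in the support of $\epsilon$. By the definition of $m(s)$,
$$\E_x[\psi_s(W_1(s))\mid\epsilon_1=y]=\psi_s(y-\mu(s))=y-\mu+O(s^{\beta-1}).$$
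So $\bar\zeta_j:=\E_x[\zeta_j(x,X_1)\mid\epsilon_1=y]$ does not depend on $x$, and $\sum_j\bar\zeta_j$ converges absolutely to $y-\mu$. From $V=0$ we get $\sum_jh_j(x)\bar\zeta_j=0$ for $\pi$-almost every $x$. We have $\pi(|h_j|)\le C$. Also $\pi(h_j)=1$, because $\pi(w_jv_j)$ is the first column of $G_j$. Integrating against $\pi$ gives $y=\mu$. This is impossible, since $\epsilon$ is nonconstant.

\paragraph{Expansion of the WLS estimator (any $\tau$).} If $Z$ and $\epsilon$ have finite variances, then $X_{\lfloor n\cdot\rfloor}/n\Rightarrow Y$ in the Skorokhod space \citep[Theorem 2.1]{ww89}. This extends to \eqref{mom} by truncation. Split $X$ into the process with immigration $\min(\epsilon_t,l)$ and the descendants of the remaining immigrants. The second part is a nonnegative submartingale. By Doob's inequality, it exceeds $yn$ by time $n$ with probability at most $\E[(\epsilon-l)^+]/y$, which vanishes as $l\to\infty$. The same bound applies to the limiting diffusions, by the additivity of squared Bessel processes.

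Let $A_t=\sum_{i\le X_{t-1}}(Z_{i,t}-1)$ and $\Sigma_n=\sum_{t\le n}(1+X_{t-1})$. Define:
$$
\cM_n=\sum_{t\le n}u_tA_t,\qquad Q_n'=\sum_{t\le n}u_t(\epsilon_t-\mu),\qquad Q_n=\cM_n+Q_n'.
$$
With $a=\hat m_W-1$ and $b=\hat\mu_W-\mu-a$, the normal equations are:
$$a\Sigma_n+bn=X_n-n\mu,\qquad an+bS_n=Q_n.$$
We have $(X_n/n,\Sigma_n/n^2)\Rightarrow(Y_1,\int_0^1Y_s\mathrm ds)$, and both limits are positive. Provided that $S_n\to\infty$ and $Q_n/S_n\to0$ in probability, solving the equations gives:
\begin{equation}\label{B9}
\hat\mu_W-\mu=\frac{Q_n+O_P(1)}{S_n+O_P(1)},\qquad n(\hat m_W-1)\Rightarrow\frac{Y_1-\mu}{\int_0^1Y_s\,\mathrm ds}.
\end{equation}
We use Burkholder's inequality in the form $\E\max_{l\le n}|\sum_{t\le l}y_t|^p\le C\sum_t\E|y_t|^p$, valid for martingale differences and $1<p\le2$. It gives $\E|Q_n|\le C(\E[S_n])^{1/\beta}$. For $\tau<1$, the proviso thus follows from \eqref{A3} and Theorem \ref{t1}$b)$. For $\tau\ge1$, it follows from the limits derived below.

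These limits use an expansion of $\ln(1+X_t)-\ln(1+X_{t-1})=\ln(1+y_1+y_2)$, where $y_1=u_tA_t\ge u_t-1$ and $y_2=u_t\epsilon_t\ge0$. Let $\gamma'=\min(\gamma,3)$. Treating the cases $|y_1|\le1/2$ and $|y_1|>1/2$ separately, we get:
$$
\big|\ln(1+y_1+y_2)-y_1-y_2+y_1^2/2\big|\le C\big[(1+|\ln u_t|)|y_1|^{\gamma'}+|y_1|y_2+y_2^\beta\big].
$$
By the Marcinkiewicz-Zygmund inequality, $\E[|y_1|^{\gamma'}\mid X_{t-1}]\le Cu_t^{\gamma'/2}$. The right side therefore has conditional mean at most $Cu_t^{1+\eta}$. Since $\E[y_1^2\mid X_{t-1}]=\sigma^2(u_t-u_t^2)$, we obtain:
\begin{equation}\label{B10}
\ln\frac{1+X_l}{1+X_0}=\cM_l+\Big(\mu-\frac{\sigma^2}2\Big)S_l+\cM_l'+\sum_{t\le l}\Delta_t,\qquad\E[|\Delta_t|\mid X_{t-1}]\le Cu_t^{1+\eta}.
\end{equation}
Here $\cM_l'=Q_l'-\frac12\sum_{t\le l}u_t^2(A_t^2-\sigma^2X_{t-1})$ is a martingale, and Burkholder's inequality gives:
\begin{equation}\label{B11}
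\E\max_{l\le n}\big(|\cM_l'|+|Q_l'|\big)^{1+\eta}\le C\sum_{t\le n}\E[u_t^{1+\eta}].
\end{equation}
Finally:
\begin{equation}\label{B12}
\langle\cM\rangle_l=\sigma^2\Big(S_l-\sum_{t\le l}u_t^2\Big),\qquad\E[|u_tA_t|^{2+2\eta}\mid X_{t-1}]\le Cu_t^{1+\eta}.
\end{equation}

\paragraph{For $c)$.} By \eqref{A7}, the function $(1+x)^{-1-\eta}$ is $\pi$-integrable, while $(1+x)^{-1}$ is not. The law of large numbers for cycles gives, almost surely as $l\to\infty$:
$$
\sum_{t\le l}u_t^{1+\eta}=o(S_l),\qquad\sum_{t\le l}\Delta_t=(c_\Delta+o(1))R_l,\qquad c_\Delta:=\E_{x_*}\sum_{t\le T}\Delta_t.
$$
We claim that $c_\Delta\ge0$. Since $\mu=\sigma^2/2$, equation \eqref{B10} shows that under $\Pb_{x_*}$, the martingale $\cM+\cM'$ stopped at $T$ is bounded below by an integrable variable. Its final value is $-\sum_{t\le T}\Delta_t$, and Fatou's lemma proves the claim.

By \eqref{A4}, $R_n=O_P(\ln n)$. Hence \eqref{B10} and \eqref{B11} give $Q_n=\cM_n+o_P(\ln n)$ and, uniformly in $l\le n$:
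$$\ln(1+X_l)=\cM_l+c_\Delta R_l+o_P(\ln n).$$
The left side is nonnegative and $c_\Delta R_l$ is nondecreasing, so $c_\Delta R_l\ge-\min_{i\le l}\cM_i-o_P(\ln n)$. The reverse inequality follows by evaluating the display at the last visit to $x_*$ up to time $l$, or at time zero if there is none. The scaling limit gives $\max_{l\le n}\ln(1+X_l)=\ln n+O_P(1)$. Therefore:
\begin{equation}\label{B13}
\frac1{\ln n}\max_{l\le n}\Big(\cM_l-\min_{i\le l}\cM_i\Big)\to1\quad\text{in probability.}
\end{equation}

Define the stopping times $l_n(s)=\max\{l:\sigma^2S_l\le s\ln^2n\}$, and put $B^n_s=\cM_{l_n(s)}/\ln n$. By \eqref{B12}, the predictable variation of $B^n$ at time $s$ tends to $s$. The sum of the conditional moments of order $2+2\eta$ of its increments up to time $s$ is $O((\ln n)^{-2\eta})$. These two properties imply $B^n\Rightarrow B$, by the martingale functional central limit theorem \citep{helland}.

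Put $H_n=\sigma^2S_n/\ln^2n$, so that $l_n(H_n)=n$. Almost surely, the running maximum of $B_s-\min_{u\le s}B_u$ is below one before $H$ and above one after $H$. Thus \eqref{B13} implies $(B^n,H_n)\Rightarrow(B,H)$. It follows that $(Q_n/\ln n,\ \sigma^2S_n/\ln^2n)\Rightarrow(B_H,H)$, and \eqref{B9} proves $c)$.

\paragraph{For $d)$.} By \eqref{A5} and \eqref{B11}, the terms $\cM_n'$, $Q_n'$ and $\sum_{t\le n}\Delta_t$ are $O_P(1)$, and $\cM_n=O_P(\sqrt{\ln n})$. Since $\ln(1+X_n)=\ln n+O_P(1)$, equation \eqref{B10} gives $S_n/\ln n\to(\mu-\sigma^2/2)^{-1}$ in probability. By \eqref{B12} and the martingale central limit theorem,
$$Q_n/\sqrt{\ln n}\Rightarrow N\big(0,\sigma^2/(\mu-\sigma^2/2)\big).$$
Now \eqref{B9} proves $d)$. \qed

\section{Proof of Theorem \ref{t3}}
We use the two-point bound \citep[Theorem 2.2]{tsybakov}. Suppose that two models have intercepts at distance $h$, and that the Kullback-Leibler divergence between the laws of the sample is at most $C$. Then, under one of the two models, any estimator errs by at least $h/2$ with probability at least $e^{-C}/4$. We also use the fact that the divergence of $\mathrm{Poi}(a)$ from $\mathrm{Poi}(b)$ is at most $(a-b)^2/b$. We give one pair of models for each term of the minimum that defines $r$.

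For the first term, let $Z\sim\mathrm{Poi}(1)$ and $h=n^{-(1-\bar\tau)/2}$. Let $\epsilon$ be Poisson, with mean $\mu_0=\bar\tau/2$ in the first model and $\mu_1=\mu_0-h$ in the second. Both models are in $\cP$ for large $L$ and $n$. By the chain rule and \eqref{A3}, the divergence is at most $h^2\sum_{t<n}\E[(X_t+\mu_1)^{-1}]\le C$.

For the second term, put:
$$
\kappa'=\min(\gamma-\beta,\beta),\qquad y=\big\lceil n^{(1-\bar\tau)/(\beta-\bar\tau\kappa')}\big\rceil,\qquad p=y^{-\beta},\qquad h=py.
$$
Let $q=y^{-\gamma}$ if $\gamma<2\beta$, and $q=0$ otherwise. All Poisson variables below are independent. In both models:
$$Z\sim\mathrm{Poi}(1-qy)+y\,\mathrm{Poi}(q),$$
which has mean one and variance $\sigma^2=1-qy+qy^2\to1$. Let $\mu_0=\bar\tau\sigma^2/2-h$. The immigration law is $\mathrm{Poi}(\mu_0)$ in the first model, and $\mathrm{Poi}(\mu_0)+y\,\mathrm{Poi}(p)$ in the second. The intercepts differ by:
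$$h=y^{1-\beta}\asymp n^{-(1-\bar\tau)(\beta-1)/(\beta-\bar\tau\kappa')}.$$
The values of $\tau$ are $\tau_0=\bar\tau-2h/\sigma^2$ and $\bar\tau$. Since $y^\gamma q\le1$ and $y^\beta p=1$, the moments in \eqref{mom} stay bounded. So both models are in $\cP$ for large $L$ and $n$.

Given $X_{t-1}=x$, the variable $X_t$ is the sum of a $\mathrm{Poi}((1-qy)x+\mu_0)$ variable and $y$ times an independent Poisson count. That count has mean $qx$ in the first model and $qx+p$ in the second. By data processing, the one-step divergence is at most $p^2/(p+qx)$. If $q=0$, then $y\ge n^{1/\beta}$, and the total divergence is at most $np\le1$. If $q>0$, we apply \eqref{A3} to the first model with $K=p/q=y^{\kappa'}$. The total divergence is then at most:
$$
Cp\,n^{1-\tau_0}K^{\tau_0}\le Cn^{2h/\sigma^2}\,n^{1-\bar\tau}y^{-(\beta-\bar\tau\kappa')}\le C,
$$
because $h\ln n\to0$. When $\gamma\ge2\beta$, all four models have $\mathrm{Poi}(1)$ offspring. \qed

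\section{Proof of Theorem \ref{t4}}
Let $\ell(s)=\ln\E[e^{-s(\epsilon-\mu)}]$. For $0<s\le1$, the tail condition gives $\ell(s)\asymp\E\min\{s\epsilon,(s\epsilon)^2\}\asymp s^\alpha$. With $Q_n'$ as in Appendix B, define:
$$
\Lambda_n(s)=\sum_{t\le n}\ell(su_t),\qquad\mathcal E_n(s)=e^{-sQ_n'-\Lambda_n(s)}.
$$
Then $\E[\mathcal E_n(s)]=1$. Take $s_n=\delta n^{-(1-\tau)/\alpha}$, with $0<\delta\le1/4$. We have:
\begin{equation}\label{D1}
\Lambda_n(s_n)\ge c\delta^\alpha(R_n-1)/n^{1-\tau},\qquad\Lambda_n(4s_n)\le C\delta^\alpha S_n/n^{1-\tau}.
\end{equation}
The Markov property and \eqref{A3} give $\E[S_n^l]\le l!\,(Cn^{1-\tau})^l$ for all integers $l\ge1$. So we can fix $\delta$ small enough that $\sup_n\E[e^{\Lambda_n(4s_n)}]<\infty$. By the Cauchy-Schwarz inequality:
$$
\E[\mathcal E_n(s_n)^2]\le\E[e^{-2s_nQ_n'}]=\E\big[\mathcal E_n(4s_n)^{1/2}e^{\Lambda_n(4s_n)/2}\big]\le\big(\E[e^{\Lambda_n(4s_n)}]\big)^{1/2}.
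$$
Thus the sequence $\mathcal E_n(s_n)$ is uniformly integrable.

Suppose that $n^{(1-\tau)(1-1/\alpha)}(\hat\mu_W-\mu)\to0$ in probability along a subsequence. By \eqref{B9} and $S_n=O_P(n^{1-\tau})$, we get $s_nQ_n\to0$ in probability along it. Since $\cM_n=O_P(n^{(1-\tau)/2})$ and $\alpha<2$, we also get $s_nQ_n'\to0$. Uniform integrability then gives $\E[e^{-\Lambda_n(s_n)}]\to1$. This contradicts \eqref{D1}, because $R_n/n^{1-\tau}\Rightarrow\mathcal R>0$. \qed

\section{Proof of Theorem \ref{t5}}
For $\tau\ge1$, we have $\mu^*=\hat\mu_W$ with probability tending to one, whatever the tuning.

On $\cP$, both $S_n/n^{1-\tau}$ and its inverse are $O_P(1)$, by \eqref{A3} and Theorem \ref{t1}$b)$. So $\hat\tau=\tau+O_P(1/\ln n)$. Hence $1/\tau\le\hat l\le1/\tau+2$ with probability tending to one, uniformly over $\cP$. For a fixed model, $\hat l=\lfloor1/\tau\rfloor+1$ with probability tending to one.

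It therefore suffices to apply Theorem \ref{t2} to the finitely many deterministic choices $\kappa=2-1/l$ and $k=6l+1$ with $1/\tau\le l\le L^2/2+2$. Each satisfies \eqref{tuning} for $\gamma=4$ and every $\beta\in(1,2]$. Each also satisfies $\kappa\ge2-\tau\ge2/(1+\tau)$. If $\beta\ge2/(1+\tau)$, then $\beta+\tau\min(\kappa,\beta)\ge2$. So $r=(1-\tau)/2\le1-1/\beta$, and Theorem \ref{t2}$b)$ applies. If $\beta<2/(1+\tau)$, then $\kappa>\beta$ and $r=1-1/\beta<(1-\tau)/2$. \qed

\end{document}
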